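# Separating Multi-output and Single-output Factorization Machines on Ordinal Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-output factorization machine (FM) can predict ratings by devoting one output to each question "is the rating at most $c$?". Since the answers are nested, one may expect that the outputs can be merged into a single low-rank score that orders the items equally well. We show that they cannot. For every $\epsilon>0$, we construct three-level ratings of $N$ items that a two-output FM with $O(\epsilon^{-4})$ hidden units reproduces exactly, while every score matrix that orders each user's items correctly has rank $\Omega_\epsilon(N^{1-\epsilon})$. Rank $N$ always suffices, and with two levels there is no gap. A variant with polylogarithmic width and nearly minimal penalty requires rank $\Omega(N/\log^2N)$. When there are enough levels, we also show that the worst-case rank needed to replace $k$ hidden units is $N^{1-1/k+O(1/k^2)}$.

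## 1 Introduction

Many recommender systems give each user-item pair one score, taken from a low-rank matrix, and sort the items by it. This describes matrix factorization, and also FMs [2] and polynomial networks (PNs) on one-hot encoded data. Ordinal variants pass the score through learned thresholds [4, 5], but the order is still that of a single **low-rank** matrix.

Blondel, Niculae, Otsuka and Ueda [1] proposed a different model. They combined an FM whose outputs **share a common basis** with the McRank reduction [3], which trains one binary classifier per rating threshold. On MovieLens, this model ranked better than single-output FMs and PNs.

Such a gain could be due entirely to the training loss. All the outputs describe one ordered quantity, so any ratings that they fit might also be ordered by a single score of comparable rank. We ask whether this is so: *if a narrow multi-output FM classifies every threshold correctly, what rank does a single score need in order to sort the items correctly?* To our knowledge, this question has not been studied.

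**Our contributions.** We show that the required rank can be almost as large as the number of items.

1) We formulate the question as a comparison of two widths. The multi-output width is never much larger than the single-output one, and for binary ratings they differ by at most one. (§3)

2) With only **three levels**, we prove a gap of **constant versus $N^{1-\epsilon}$** (Theorem 1). An exponential gap remains for models whose penalty, in the sense of [1], is nearly as small as possible. (§4)

3) With more levels, we give lower and upper bounds whose **exponents agree up to $O(1/k^2)$**, where $k$ is the number of hidden units (Theorems 2 and 3). The near-linear gap then holds for square matrices as well. (§5)

## 2 Background and related work

**Notation.** There are $M$ users, $N$ items and $m$ levels, and $R\in[m]^{M\times N}$ is a fully specified rating matrix. We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\lesssim$ and $\gtrsim$ hide positive constants, which are absolute unless a subscript says otherwise. Projectors are orthogonal. The sign-rank of a sign pattern is the least rank of a real matrix with those signs.

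**Multi-output FMs.** On the one-hot encoding of a pair $(u,i)$, a hidden unit multiplies a user weight by an item weight. With $k$ shared units, output $c$ is
$$o_c(u,i)=\sum_{j=1}^k v_{j,c}\,p_{u,j}\,q_{i,j}. \tag{1}$$
McRank interprets $\operatorname{sigmoid}(o_c)$ as the probability of a rating at most $c$, and predicts $\hat y=m-\sum_{c<m}\operatorname{sigmoid}(o_c)$. We omit the output $c=m$, whose label is constant.

**Rank needed for ranking.** The least rank of a correctly ordering score is known as the monotone rank [7] or the row-wise order-preserving rank [6]. The generalized round-rank [5] is its version with thresholds common to all users. For binary relevance, Weller et al. [6] showed that it equals the sign-rank up to one. Lienkaemper [7] bounds it from below by the sign-ranks of threshold patterns and of pairwise comparisons.

Two recent results show that richer models can be exponentially more compact than a single score. Bun and Juvekar [8] prove that intersections of two halfspaces in dimension $d$ can have sign-rank $2^{\Omega(d)}$. Agarwal et al. [9] separate multi-vector from single-vector retrieval. Both exhibit a binary pattern of large sign-rank. In our examples, all threshold patterns, unions of levels and pairwise comparisons have **bounded** sign-rank, so a different argument is needed.

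**Tools.** Our Fourier estimate follows the tradition of discrepancy bounds for halfspaces [11] and the separation of sign-rank from discrepancy by Hatami, Hosseini and Lovett [10]. We use the leverage score reweighting of Cohen et al. [12], in the role that Forster's transform [13] plays for sign-rank. Comparing moments on Sidon-type sets is Rudin's method, developed for matrices by Harcharras [14]. Our upper bound combines paths of low crossing number, as used in [15], with random projection, as used in [17].

## 3 Two widths of a rating matrix

A model (1) **realizes** $R$ if, for all $c<m$, we have $o_c(u,i)>0$ when $R_{ui}\le c$ and $o_c(u,i)<0$ otherwise. Let $\kappa(R)$ be the least number of hidden units of such a model. Scaling up its output layer makes $\hat y$ converge to $R$.

A matrix $S$ **orders** $R$ if
$$R_{ui}>R_{ui'}\quad\Longrightarrow\quad S_{ui}>S_{ui'}\qquad\text{for all }u,i,i'.$$
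Equivalently, every user's untruncated nDCG is 1, however ties are broken. Let $\rho(R)\le N$ be the least rank of such a matrix.

A single-output FM or PN with $k$ hidden units, including its linear terms, has a score matrix of rank at most $k+2$. Lower bounds on $\rho$ therefore apply to both baselines of [1]. They hold for any training loss, and even if each user has a separate monotone link function.

**Proposition 1** *(Elementary comparisons).* *We always have $\kappa(R)\le\rho(R)+m-1$. If $m=2$, then also $\rho(R)\le\kappa(R)$.*

The proof is in Appendix B.1. Our question is whether $\rho$ can be bounded in terms of $\kappa$ and $m$ when $m\ge3$.

## 4 A near-linear separation with three levels

**Construction.** Items are points of a set $X\subseteq\{0,\dots,n-1\}^D$. A user is an affine function $\ell$ with integer coefficients that takes only odd values on $\mathbb Z^D$. With $B:=8Dn$, the ratings are
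$$R(\ell,x)=\begin{cases}3&\text{if }0<\ell(x)<B,\\ 1&\text{if }-B<\ell(x)<0,\\ 2&\text{if }|\ell(x)|>B.\end{cases}\tag{2}$$
Each user likes one slab, dislikes the adjacent slab, and is indifferent to everything else. These ratings are realized by
$$o_1=-\ell^2-B\ell,\qquad o_2=\ell^2-B\ell. \tag{3}$$
Expanding $\ell^2$ and $\ell$ into monomials gives a model (1) with $\binom{D+2}{2}+D+1$ units. Its outputs are nonzero integers. Moreover $o_1\le o_2$, so its cumulative probabilities are consistent.

**Theorem 1** *(Two outputs cannot be merged).* *Let $t,s\ge1$ be integers and $N>t$ a prime. Set $D=ts$ and $n=\lceil N^{1/s}\rceil$. There is a matrix $R$ of the form (2), with $N$ items and $M\lesssim(Dn)^2N^2\log N$ users, such that*
$$\kappa(R)\le\binom{D+2}{2}+D+1\qquad\text{and}\qquad\rho(R)+1\gtrsim\min\left\{\frac{N^{t/(t+1)}}{t},\ \frac{N}{Dn}\right\}.$$
*The model (3) has integer weights of magnitude $O((Dn)^4)$.*

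The proof is in Appendix B.2. Table 1 lists three cases.

**Table 1:** Consequences of Theorem 1. All use three levels and two outputs.

| Parameters | Hidden units | Rank of any ordering score | Users |
|---|---|---|---|
| $t=1,\ s=2$ | $9$ | $\Omega(\sqrt N)$ | $O(N^3\log N)$ |
| $t+1=s=\lceil1/\epsilon\rceil$ | $O(\epsilon^{-4})$ | $\Omega_\epsilon(N^{1-\epsilon})$ | $O_\epsilon(N^{2+2\epsilon}\log N)$ |
| $t=s=\lceil\log_2N\rceil$ | $O(\log^4N)$ | $\Omega(N/\log^2N)$ | $O(N^2\log^5N)$ |

**Role of the middle level.** After an affine normalization, a user's score must jump from below $-1$ to above $1$ across the hyperplane $\ell=0$. A large multiple of $\ell$ does this at low rank. The middle level excludes that solution, since the score must also stay in $[-1,1]$ outside the two slabs.

The main difficulty is that the score can still be arbitrarily large inside the slabs. We choose $X$ so that, after reweighting some items, no function in a given low-dimensional space can concentrate on a typical slab. This bounds the Euclidean norm of the score. A Fourier argument then shows that functions of bounded norm with so many jumps span a large space.

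**Small penalty.** The formulation of [1] normalizes the hidden units and constrains an $l_1$, $l_1/l_2$ or $l_1/l_\infty$ norm of the output layer. Normalizing unit $j$, with balanced user and item parts, multiplies its output weights by $2\|p_{:,j}\|\|q_{:,j}\|$. In the last row of Table 1, all three penalties are therefore at most $\sqrt{MN}\,(\log N)^{O(1)}$.

Conversely, a normalized unit contributes a matrix of Frobenius norm at most $1/2$. Any model whose outputs all have magnitude at least 1 thus has penalty at least $2\sqrt{MN}$. Our model is within a polylogarithmic factor of this minimum.

**Binary questions remain easy.** Every nontrivial union of levels in (2) is the positive set of one of $\pm o_1$, $\pm o_2$, $\pm o_1o_2$. Also, the rating is a nondecreasing function of $1/\ell(x)$. Two items with different ratings are therefore compared correctly by the sign of $\ell(x)\ell(x')(\ell(x')-\ell(x))$. All these expressions have rank $D^{O(1)}$.

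## 5 Analysis of the dependence on the width

Additional levels let us bound the scores more directly. This reduces both the width and the number of users.

**Theorem 2** *(Lower bound with many levels).* *Let $D,n\ge2$, let $m\ge5$ be odd, and set $N=(m-2)n^D$. There is an $m$-level matrix $R$ with $N$ items and $M\lesssim_D N^{1+2/D+(D+1)/(m-3)}$ users such that*
$$\kappa(R)\le D+7\qquad\text{and}\qquad\rho(R)+1\gtrsim_{D,m}N^{1-\frac1D-\frac3{m-3}}.$$

Repeating rows or columns changes neither width. Taking $D=\lceil5/\epsilon\rceil$ and $m=2D^2+3$ therefore gives **square** $N\times N$ matrices with $\kappa=O(1/\epsilon)$ and $\rho=\Omega_\epsilon(N^{1-\epsilon})$. The next result shows that width of order $1/\epsilon$ is necessary.

**Theorem 3** *(Merging outputs).* *If $\kappa(R)\le k$, where $k\ge3$ and $m\ge 2$, then*
$$\rho(R)\lesssim_k m^3N^{1-\frac1{k-1}}\log^3(mN).$$

The proofs are in Appendices B.3 and B.4. Let $e(k,m)$ be the upper limit, as $N\to\infty$, of the largest value of $\log\rho(R)/\log N$ among $m$-level matrices with $\kappa(R)\le k$. For $k\ge9$ and odd $m\ge5$, we obtain
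$$1-\frac1{k-7}-\frac3{m-3}\ \le\ e(k,m)\ \le\ 1-\frac1{k-1}.$$
For $m\ge k^2$, both sides equal $1-1/k+O(1/k^2)$.

## 6 Conclusion and future directions

We showed that the multi-output FM of [1] can represent orderings that no single score of comparable rank can represent. The gap appears at three levels, and it is then already constant versus nearly linear.

Our results concern exact ordering of worst-case matrices. They do not give a constant loss in nDCG, and they do not identify the cause of the gains observed on MovieLens. A separation for approximate ranking remains open. We also do not know whether three levels suffice for rank $N^{1-\epsilon}$ on square matrices, or with width $O(1/\epsilon)$.

---

# Supplementary material

## A Functions that jump across hyperplanes

Both lower bounds rest on Lemma 1 below. Throughout this section, fix $X\subseteq\{0,\dots,n-1\}^D$ and $T\ge1$, and let $B=8Dn$.

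**A test function without low frequencies.** We use the convention $\hat\zeta(\xi)=\int\zeta(z)e^{-\mathrm i\xi z}dz$. Fix a real even Schwartz function $\zeta$ with $0\le\hat\zeta\le1$ and $\hat\zeta=1$ on $[-1,1]$. Set
$$w:=\frac1T\min\left\{\frac12,\ \frac1{8\|\zeta\|_\infty},\ \frac1{32\|\zeta'\|_1}\right\},\qquad I:=[-2w,2w],$$
and $\phi_0(z):=\operatorname{sign}(z)\,\mathbf 1[w/4\le|z|\le3w/4]$.

The map $\chi\mapsto\mathbf 1_I\cdot(\chi*\zeta)$ acts on bounded measurable odd functions supported on $I$. Its norm, for the supremum norm, is at most $4w\|\zeta\|_\infty\le1/2$. A Neumann series therefore gives such a function $\chi$ with
$$\chi-\mathbf 1_I\cdot(\chi*\zeta)=\phi_0,\qquad\|\chi\|_\infty\le2.$$
Define $\phi:=\chi-\chi*\zeta$. Then
$$\phi=\phi_0\text{ on }I,\qquad\hat\phi=0\text{ on }[-1,1],\qquad\|\phi\|_2^2\le16w,\qquad T\int_{\mathbb R\setminus I}|\phi|\le\frac w4. \tag{4}$$
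The first property holds by construction. The next two follow from $\hat\phi=(1-\hat\zeta)\hat\chi$. For the last, $\int\chi=0$ gives
$$\|\chi*\zeta\|_1\le\int|\chi(z)|\,\|\zeta(\cdot-z)-\zeta\|_1\,dz\le\|\zeta'\|_1\int|z\chi(z)|\,dz\le8w^2\|\zeta'\|_1.$$

**Random directions.** Let $a\in\mathbb R^D$ have independent coordinates with density proportional to $(\sin(z/4)/z)^4$. This density has a finite first moment, and its Fourier transform vanishes outside $(-1,1)$. Hence
$$\mathbb E\,e^{\mathrm i\xi\langle a,y\rangle}=0\qquad\text{for }y\in\mathbb Z^D\setminus\{0\},\ |\xi|\ge1. \tag{5}$$
With $A:=\max\{1,4\,\mathbb E|a_1|\}$, Markov's inequality gives $\Pr(\|a\|_1>AD)\le1/4$.

For $b\in\mathbb R$, write $z_x:=\langle a,x\rangle-b$, and define
$$\psi_{a,b}:=(\phi(z_x))_{x\in X},\qquad K_a:=\int_{\mathbb R}\psi_{a,b}\psi_{a,b}^\top\,db.$$
The matrix $K_a$ is positive semidefinite, with all diagonal entries equal to $\|\phi\|_2^2$. By Plancherel's theorem, its $(x,x')$ entry is $\frac1{2\pi}\int|\hat\phi(\xi)|^2e^{\mathrm i\xi\langle a,x-x'\rangle}d\xi$. Thus (4) and (5) imply
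$$\mathbb E\,K_a=\|\phi\|_2^2\,\mathrm{Id}. \tag{6}$$

**Integer users.** Let $\eta:=w/B$. Round $a/(2\eta)$ to a nearest integer vector $\bar a$, and $b/\eta$ to a nearest odd integer $\bar b$. Define
$$\ell_{a,b}(x):=2\langle\bar a,x\rangle-\bar b.$$
For $x\in X$ we have $|\eta\ell_{a,b}(x)-z_x|\le\eta Dn=w/8$. Consequently,
$$\begin{aligned}\phi_0(z_x)=\pm1&\ \Longrightarrow\ 0<\pm\ell_{a,b}(x)<B,\\ z_x\notin I&\ \Longrightarrow\ |\ell_{a,b}(x)|>B.\end{aligned}\tag{7}$$

**Lemma 1.** *Let $V\subseteq\mathbb R^X$ be a subspace of dimension $r$ with projector $\Pi$, and let $X'\subseteq X$ satisfy $|X'|\ge|X|/2$. Suppose that $a$ satisfies*
$$\|a\|_1\le AD,\qquad\operatorname{tr}(\Pi K_a)\le5r\|\phi\|_2^2. \tag{8}$$
*Suppose also that for every $|b|\le2ADn$ there is $f\in V$ such that, with $\ell=\ell_{a,b}$,*

- *(i) $\|f\|^2\le6T^2|X|$;*
- *(ii) $|f(x)|\le T$ whenever $|\ell(x)|>B$;*
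- *(iii) $\operatorname{sign}(\ell(x))f(x)\ge\mathbf 1[x\in X']$ whenever $|\ell(x)|<B$.*

*Then $r\gtrsim|X|/(T^3Dn)$.*

*Proof.* Fix $b$ and the corresponding $f$. By (i)–(iii), (4) and (7),
$$T\sqrt{6|X|}\,\|\Pi\psi_{a,b}\|\ \ge\ \langle f,\psi_{a,b}\rangle\ \ge\ \sum_{x\in X'}|\phi_0(z_x)|-T\sum_{x:\,z_x\notin I}|\phi(z_x)|.$$
The outer expressions do not involve $f$. We integrate them over $|b|\le2ADn$. Since $|\langle a,x\rangle|\le ADn$, each term of the first sum integrates to $w$. By (4), the integral of the right side is at least $|X|w/2-|X|w/4$. Cauchy–Schwarz then yields
$$\left(\frac{|X|w}4\right)^2\le6T^2|X|\cdot4ADn\cdot\operatorname{tr}(\Pi K_a)\le24AT^2Dn|X|\cdot80rw.$$
The claim follows because $w\gtrsim1/T$. ∎

## B Proofs

### B.1 Elementary comparisons (Proposition 1)

Suppose that $S$ orders $R$. Each user then has strictly increasing thresholds $\theta_{u,c}$ such that $S_{ui}<\theta_{u,c}$ if $R_{ui}\le c$, and $S_{ui}>\theta_{u,c}$ otherwise. The outputs $o_c=\theta_{u,c}-S_{ui}$ realize $R$ with $\operatorname{rank}S+m-1$ units. Conversely, if $m=2$ and $o_1$ realizes $R$, then $-o_1$ orders $R$. ∎

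### B.2 Separation with three levels (Theorem 1)

We use Appendix A with $T=1$. Let $r_0:=N^{t/(t+1)}/(1024t)$. We may assume $r_0\ge1$, since otherwise the lower bound is trivial.

**Choice of items.** For each $y\in\mathbb F_N$, write the residues of $y,y^2,\dots,y^t$ in base $n$, using $s$ digits each. The concatenated digit vectors form a set $X$ of $N$ points in $\{0,\dots,n-1\}^D$.

If two sums of $t$ points of $X$ agree, then the corresponding multisets in $\mathbb F_N$ have the same first $t$ power sums. Since $N>t$, Newton's identities show that the multisets are equal.

**A moment bound.** Let $\mathcal P$ be the set of projectors on $\mathbb R^X$ whose rank $r$ satisfies $1\le r\le r_0$ and whose diagonal entries are at most $2r/N$. Let $E_a:=\operatorname{diag}(e^{\mathrm i\langle a,x\rangle})_{x\in X}$. We claim that every $\Pi\in\mathcal P$ satisfies
$$\Pr\big(\|\Pi E_a\Pi\|>1/8\big)\le1/4. \tag{9}$$

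Set $H_x:=\Pi e_xe_x^\top\Pi$, so that $Z:=\Pi E_a\Pi=\sum_xe^{\mathrm i\langle a,x\rangle}H_x$ and
$$\sum_xH_x^2=\sum_x\Pi_{xx}H_x\preceq\frac{2r}N\,\Pi.$$
Each term in the expansion of $\operatorname{tr}(ZZ^*)^t$ carries a phase $e^{\mathrm i\langle a,\,x_1+\dots+x_t-x'_1-\dots-x'_t\rangle}$. By (5) and the choice of $X$, its mean is 1 if the two multisets agree, and 0 otherwise. Hence $\mathbb E\operatorname{tr}(ZZ^*)^t$ is unchanged if we replace the angles $\langle a,x\rangle$ by independent uniform angles $\vartheta_x$.

The matrix Khintchine inequality [16] states that, for Hermitian matrices $G_x$ and independent uniform signs $\varepsilon_x$,
$$\mathbb E\operatorname{tr}\Big(\sum_x\varepsilon_xG_x\Big)^{2t}\le(2t)^t\operatorname{tr}\Big(\sum_xG_x^2\Big)^t.$$
We apply it separately to $\sum_x\cos(\vartheta_x)H_x$ and $\sum_x\sin(\vartheta_x)H_x$, conditionally on the absolute values of the coefficients. The triangle inequality for the norm $(\mathbb E\operatorname{tr}|\cdot|^{2t})^{1/(2t)}$ then gives
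$$\mathbb E\|Z\|^{2t}\le\mathbb E\operatorname{tr}(ZZ^*)^t\le4^t(2t)^t\,r\,(2r/N)^t.$$
By Markov's inequality, the probability in (9) is at most $r(1024tr/N)^t\le1/(1024t)$. This proves the claim.

**Choice of users.** By the volume bound, $\mathcal P$ contains a $1/(16N)$-net for the operator norm with at most $(1+32N)^{N^2}$ elements. For each element $\Pi$, of rank $r$, (6) and (9) show that with probability at least $1/4$,
$$\|a\|_1\le AD,\qquad\operatorname{tr}(\Pi K_a)\le4r\|\phi\|_2^2,\qquad\|\Pi E_a\Pi\|\le1/8.$$
Independent sampling and a union bound give a set $\mathcal A$ of $O(N^2\log N)$ directions that contains such an $a$ for every element of the net. We discard the directions with $\|a\|_1>AD$.

Projectors at distance less than 1 have equal rank. Moving $\Pi$ by at most $1/(16N)$ changes $\operatorname{tr}(\Pi K_a)$ by at most $\|\phi\|_2^2/16$, and $\|\Pi E_a\Pi\|$ by at most $1/8$. Therefore
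$$\text{for every }\Pi\in\mathcal P,\text{ some }a\in\mathcal A\text{ satisfies (8) and }\|\Pi E_a\Pi\|\le1/4. \tag{10}$$

The users are the functions $\ell_{a,b}$ with $a\in\mathcal A$ and $|b|\le2ADn$. Since $1/\eta\lesssim Dn$, their coefficients are $O((Dn)^2)$, and each direction contributes $O((Dn)^2)$ users. Together with (3), this proves the bounds on $M$, on $\kappa(R)$ and on the weights.

**Normalizing a score.** Let $r:=\rho(R)+1$. If $r>r_0$, we are done, so assume $r\le r_0$. Take an ordering matrix of rank $\rho(R)$, and transform each row affinely so that its two thresholds become $-1$ and $1$. This gives vectors $p_\ell,q_x\in\mathbb R^r$ such that $\langle p_\ell,q_x\rangle$ is less than $-1$ on level 1, in $(-1,1)$ on level 2, and greater than 1 on level 3.

These are finitely many strict inequalities. After a small perturbation, we may assume that any $r$ of the vectors $q_x$ are linearly independent.

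**Reweighting the items.** We now prove the form of the reweighting lemma of [12] that we need. For $y\in[0,\infty)^X$, let
$$F(y):=\frac{2r}N\sum_xy_x+\log\det\sum_xe^{-y_x}q_xq_x^\top.$$
The $r$ smallest coordinates of $y$ sum to at most $\frac rN\sum_xy_x$. Keeping only their term in the Cauchy–Binet formula shows that $F(y)-\frac rN\sum_xy_x$ is bounded below. Hence $F$ has a minimizer $y$. Let $\Pi$ be the projector onto the $r$-dimensional space
$$V:=\big\{\big(e^{-y_x/2}\langle p,q_x\rangle\big)_{x\in X}:p\in\mathbb R^r\big\}.$$
We have $\partial F/\partial y_x=2r/N-\Pi_{xx}$. By optimality, $\Pi_{xx}\le2r/N$, with equality when $y_x>0$. Thus $\Pi\in\mathcal P$. Since $\operatorname{tr}\Pi=r$, the set $X':=\{x:y_x=0\}$ has at least $N/2$ elements.

**Bounding the norm of a score.** Choose $a$ for this $\Pi$ by (10). For $|b|\le2ADn$, let $\ell=\ell_{a,b}$ and $f(x):=e^{-y_x/2}\langle p_\ell,q_x\rangle$. Then $f\in V$ satisfies (ii) and (iii) of Lemma 1. It remains to check (i). Since $\Pi f=f$,
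$$\sum_xf(x)^2\cos z_x=\operatorname{Re}\big(e^{-\mathrm ib}f^\top\Pi E_a\Pi f\big)\le\tfrac14\|f\|^2.$$
Let $P$ be the sum of $f(x)^2$ over the items with $z_x\in I$, and $Q$ the sum over the others. By (7) and (ii), $Q\le N$. Since $\cos z\ge1/2$ on $I\subseteq[-1,1]$, we obtain $P/2-Q\le(P+Q)/4$. Hence $P\le5Q$ and $\|f\|^2\le6N$.

Lemma 1 now gives $r\gtrsim N/(Dn)$. ∎

### B.3 Lower bound with many levels (Theorem 2)

Write $m=2J+3$, and label the levels $-J-1,\dots,J+1$. We index the outputs by the half-integers $c$ with $|c|\le J+\frac12$, so that $o_c$ must be positive exactly when the rating is below $c$. We use Appendix A with
$$X=\{0,\dots,n-1\}^D,\qquad\Lambda:=|X|^{1/(2J)},\qquad T:=3\Lambda.$$

**Construction.** The users are all the functions $\ell_{a,b}$ with $\|a\|_1\le AD$ and $|b|\le2ADn$. There are $O_D((nT)^D)$ values of $\bar a$ and $O_D(n^2T)$ values of $\bar b$, which gives the stated bound on $M$. Each user has a marked point $x_a:=\bar a\bmod n\in X$.

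The items form $2J+1$ copies of $X$:

- For each integer $g$ with $|g|<J$, an *ordinary* copy, in which $x$ has rating $g+\operatorname{sign}\ell(x)$.
- Two *reference* copies, labeled $\pm$, in which $x_a$ has rating $\pm(J+1)$ and all other items have rating 0.

**Width.** Fix an injection $\iota:X\to\mathbb Z$ and a number $L>\max_{\ell,x}|\ell(x)|$. Define
$$o_c=\begin{cases}L(c-g)\big(4(c-g)^2-1\big)-\ell(x)&\text{on ordinary copy }g,\\ 4c\,\big(\iota(x)-\iota(x_a)\big)^2\mp1&\text{on reference copy }\pm.\end{cases}$$
The first expression equals $-\ell(x)$ when $c=g\pm\frac12$, and has the sign of $c-g$ otherwise. The second equals $\mp1$ at the marked point, and has the sign of $c$ elsewhere. These outputs therefore realize $R$.

The terms that do not depend on the user form a cubic polynomial in $c$ with item-dependent coefficients, and take four units. The term $-\ell(x)$ takes $D+1$ units. The terms $4c\,\iota(x_a)^2$ and $-8c\,\iota(x_a)\iota(x)$ take one unit each. Hence $\kappa(R)\le D+7$.

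**Choice of a direction.** Let $S$ order $R$ with rank $\rho(R)$, and put $r:=\rho(R)+1$. We may assume $r\le|X|/8$. Add the constant functions to the row space of $S$, and restrict to each copy of $X$. This gives subspaces $V_g,V_+,V_-$ of $\mathbb R^X$, each of dimension at most $r$. Let $V:=\sum_{|g|<J}V_g$.

Call $x$ *heavy* if its diagonal entry exceeds $1/2$ in the projector onto $V_+$ or in the projector onto $V_-$. At most $4r\le|X|/2$ points are heavy.

For random $a$, each coordinate is uniform modulo $2\eta n$. Indeed, its Fourier coefficients at the nonzero multiples of $\pi/(\eta n)\ge1$ vanish by (5). Hence $x_a$ is uniform on $X$, and is heavy with probability at most $1/2$. By (6), condition (8) for $V$, with $\dim V$ in place of $r$, fails with probability at most $1/4+1/5$. We can therefore fix an $a$ that satisfies this condition and whose marked point is not heavy.

**Comparing the gaps between thresholds.** Fix $|b|\le2ADn$. Let $\theta_c$ be strictly increasing thresholds for the user $\ell=\ell_{a,b}$, as in B.1. For $|g|\le J$, put $\Delta_g:=\theta_{g+1/2}-\theta_{g-1/2}>0$.

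On the reference copy $+$, the score minus $\theta_{1/2}$ is a function $h\in V_+$. It satisfies $h(x_a)\ge\Delta_J$, and $|h|\le\Delta_0$ elsewhere. Since $x_a$ is not heavy, $h(x_a)^2\le\|h\|^2/2$, and so $h(x_a)^2\le|X|\Delta_0^2$. The other reference copy is symmetric. We obtain
$$\Delta_{\pm J}\le\Lambda^J\Delta_0.$$
It follows that the maximum of $\Delta_g\Lambda^{-|g|}$ over $|g|\le J$ is attained at some $g$ with $|g|<J$. For this $g$, we have $\Delta_{g\pm1}\le\Lambda\Delta_g$.

On ordinary copy $g$, transform the score affinely so that $\theta_{g\pm1/2}$ become $\pm1$. Only the levels $g\pm1$ occur in this copy. The resulting function $f\in V$ therefore satisfies
$$1\le\operatorname{sign}(\ell(x))f(x)\le1+2\Lambda\le T\qquad\text{for all }x\in X.$$
Lemma 1 applies with $X'=X$ and gives
$$(2J-1)r\ge\dim V\gtrsim\frac{|X|}{T^3Dn}\gtrsim\frac1D\,|X|^{1-\frac1D-\frac3{2J}}.$$
Since $2J=m-3$ and $N=(m-2)|X|$, the theorem follows. ∎

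### B.4 Merging outputs (Theorem 3)

We use the theorem of Chazelle and Welzl, in the sharp form that follows from Haussler's packing lemma [11, Chapter 5]. Consider a set system on $N$ points in which, for every $j$, any $j$ sets divide the points into at most $Cj^\delta$ membership classes, where $\delta>1$. Then the points can be listed so that every set separates $O_{C,\delta}(N^{1-1/\delta})$ consecutive pairs.

By (1), each set $\{i:R_{ui}\le c\}$ is cut out of the points $q_i\in\mathbb R^k$ by a halfspace through the origin. Any $j$ such halfspaces give $O_k(j^{k-1})$ classes. We can thus list the items so that every row of $R$ consists of at most $s\lesssim_k mN^{1-1/(k-1)}$ constant runs.

Let $L:=\lceil\log_2N\rceil+1$. Each run is a disjoint union of at most $2L$ dyadic intervals, and each item lies in at most $L$ dyadic intervals. Using one coordinate per dyadic interval, we can write
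$$R_{ui}=\langle\alpha_u,\beta_i\rangle,\qquad\|\alpha_u\|^2\le2m^2sL,\qquad\|\beta_i\|^2\le L.$$

A row of $R$ is determined by the signs of $(m-1)N$ linear forms at $p_u\in\mathbb R^k$, so there are $O_k((mN)^k)$ distinct rows. By the Johnson–Lindenstrauss lemma, some linear map into dimension $O_k(m^2sL^2\log(mN))$ preserves all these inner products to within $1/3$. Distinct ratings differ by at least 1, so the projected inner products order $R$. ∎
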